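# A characterization of Hilbert spaces by monotone classification from linear measurements

Claude

*Autonomous unpublished manuscript*

*Une caractérisation des espaces de Hilbert par la discrimination monotone à partir de mesures linéaires*

**Abstract.** A functional predictor lies in the unit ball of a real Banach space $E$ and is observed through a finite set of continuous linear measurements. We look for a universally consistent, possibly randomized, binary classifier whose expected error never increases when a measurement is added, whatever the distribution, the sample size and the measurements. We prove that such a classifier exists if and only if $E$ is isomorphic to a Hilbert space. It can then be built from an SVM on interpolating splines, with an expected error that is also non-increasing in the sample size. In infinite dimension, it cannot be deterministic.

**Résumé.** Une variable à valeurs dans la boule unité d'un espace de Banach réel $E$ est observée au moyen d'un nombre fini de formes linéaires continues arbitraires. Il existe un classifieur binaire universellement consistant, éventuellement randomisé, dont l'erreur moyenne n'augmente jamais lorsqu'on ajoute une forme linéaire, si et seulement si $E$ est isomorphe à un espace de Hilbert.

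## Abridged version

Basis coefficients and values on a grid are two kinds of linear measurements on a curve. Let $X$ take its values in the unit ball of a real Banach space $E$, and let $Y\in\{-1,1\}$. A possibly randomized rule $\phi^{n,\tau}$ is trained on $n$ examples and sees each curve through a finite, possibly empty, set $\tau\subset E^*$. We write $Err\,\phi^{n,\tau}$ for its expected error and $Err^*_\tau$ for the Bayes error given these measurements.

**Theorem.** *The following are equivalent:*

1. *$E$ is isomorphic to a Hilbert space.*
2. *There is a rule such that, for every distribution, $\lim_n Err\,\phi^{n,\tau}=Err^*_\tau$ for all $\tau$, and $Err\,\phi^{n,\tau'}\le Err\,\phi^{n,\tau}$ for all $n$ and all $\tau\subset\tau'$.*

Among the spaces $L^p([0,1])$ and $W^{m,p}([0,1])$, this singles out $p=2$. In a Hilbert space, our rule is also monotone in $n$ and satisfies an oracle inequality whose constants do not depend on $\tau$ (Theorem 3.2). In a space not isomorphic to a Hilbert space, every rule that is monotone in $\tau$ is useless on some nonzero $t\in E^*$. Its error from $t$ alone is $1/2$ for all $n$, whenever the classes are balanced and $t(X)$ has a density (Theorem 5.4).

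## 1. Introduction

We consider binary classification when the predictor is a function known through finitely many linear measurements. Rossi and Villa [16] train a Support Vector Machine (SVM) on the first coefficients in a Hilbert basis. Villa and Rossi [20] train it on the derivatives of an interpolating spline, and note that this too is an orthogonal projection. They prove consistency when first the sample size, and then the number of points, tends to infinity.

The Bayes error can only decrease as measurements are added, but the error of a trained classifier may increase. This is the peaking phenomenon of Hughes [8], and one reason why [17] suggests discarding sampling points. Peaking can be avoided on average over a prior [19], and for tuned ridge regression in certain Gaussian models [14]. For the number of *examples*, the distribution-free question was raised by Devroye, Györfi and Lugosi [6, Problem 6.16]. Pestov [15] and Bousquet et al. [3] answered it positively, with no geometric condition. We show that the same question for measurements characterizes Hilbert spaces.

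A *problem* is the law of a pair $(X,Y)$ with $Y\in\{-1,1\}$, $X\in E$, $\|X\|\le1$, and $t(X)$ measurable for all $t\in E^*$. A *design* is a finite, possibly empty, set $\tau\subset E^*$. We put $\mathbf X=(t(X))_{t\in\tau}$, and $D_n$ consists of $n$ further independent copies of $(\mathbf X,Y)$. A *rule* is a family of Borel maps
$$\phi^{n,\tau}:(\mathbb R^\tau\times\{-1,1\})^n\times\mathbb R^\tau\to[-1,1],$$
with no regularity assumed in $\tau$. It predicts $1$ with probability $(1+\phi^{n,\tau})/2$, and is *deterministic* if its values are $\pm1$. Thus
$$1-2Err\,\phi^{n,\tau}=\mathbb E\big[Y\phi^{n,\tau}(D_n,\mathbf X)\big].$$
We call this quantity the *gain* of the rule. The following properties are required for every problem:

- **(H1)** $\lim_n Err\,\phi^{n,\tau}=Err^*_\tau$ for all $\tau$, where $Err_\tau^*$ is the Bayes error of $(\mathbf X,Y)$;
- **(H2)** $Err\,\phi^{n,\tau'}\le Err\,\phi^{n,\tau}$ for all $n$ and all $\tau\subset\tau'$;
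- **(H3)** $Err\,\phi^{n+1,\tau}\le Err\,\phi^{n,\tau}$ for all $n$ and $\tau$.

Sections 2 and 3 construct such a rule in a Hilbert space. Sections 4 and 5 prove the converse, which is the main part of this note.

## 2. SVM on interpolating splines

Let $E=\mathcal H$ be a Hilbert space, identified with its dual. Let $\mathbf K_\tau=(\langle s,t\rangle)_{s,t\in\tau}$, with pseudo-inverse $\mathbf K_\tau^+$, and let $\mathcal P_\tau$ be the orthogonal projection onto $\mathrm{Span}\,\tau$. Then $\mathcal P_\tau x$ is the element of least norm with the same measurements as $x$, and
$$\langle\mathcal P_\tau x,\mathcal P_\tau x'\rangle=\mathbf x^T\mathbf K_\tau^+\mathbf x'.$$
For point evaluations on the Sobolev space of [20], $\mathcal P_\tau x$ is the interpolating $L$-spline (see [1]). We use the kernel
$$G_\tau(x,x')=\exp\big(\langle\mathcal P_\tau x,\mathcal P_\tau x'\rangle-1\big),$$
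with reproducing kernel Hilbert space $\mathcal K_\tau$. Normalizing its diagonal gives the Gaussian kernel of [20] with $\gamma=1/2$. On the unit ball, $0<G_\tau\le1$. All our statistics are set to zero on data that cannot come from this ball.

For $\tau\subset\tau'$, write $\Delta$ for the value at $\tau'$ minus the value at $\tau$. Since $\mathcal P_{\tau'}-\mathcal P_\tau$ is an orthogonal projection, Schur's product theorem shows that $\Delta G$ is positive semidefinite. In particular,
$$2|\Delta G(x,x')|\le\Delta G(x,x)+\Delta G(x',x').\tag{1}$$

A *mean of size $n$* is a function of the design and the problem of the form $\mathbb E\,s^\tau(D_n)$, with $|s^\tau|\le1$. A *gain of size $n$* has the form $\mathbb E[Y\phi^\tau(D_n,\mathbf X)]$, with $|\phi^\tau|\le1$; it is also a mean of size $n+1$. We say that $s$ is *increasing* if $\Delta s\ge0$ always.

Fix $0<\epsilon\le1/2$ and $m=\lceil4/\epsilon^2\rceil$. Consider the SVM
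$$W=\max_{\alpha\in[0,1]^m}\ \frac1m\sum_i\Big(\alpha_i-\frac\epsilon2\alpha_i^2\Big)-\frac1{2\epsilon m^2}\sum_{i,j}\alpha_i\alpha_jY_iY_jG_\tau(X_i,X_j),$$
with decision function $\hat f=(\epsilon m)^{-1}\sum_i\alpha_iY_iG_\tau(X_i,\cdot)$. Let $\bar f$ be $\hat f$ clipped to $[-1,1]$. Define the gains $a,b$ and the means $e,v$ by
$$a=\mathbb E[Y\bar f(X)],\quad b=\mathbb E[YY_1G_\tau(X,X_1)],\quad e=\mathbb E\,G_\tau(X,X),\quad v=1-\mathbb EW.$$
The gain $b$ is a squared kernel discrepancy, as in [2]. Finally, put
$$J_\epsilon=1-\inf_{f\in\mathcal K_\tau}\Big\{\mathbb E(1-Yf(X))_++\frac\epsilon2\|f\|^2\Big\}.$$

**Lemma 2.1.** *The functions $b,e,v$ are increasing, with values in $[0,1]$. With $L=2\sqrt m\,\epsilon^{-3}$,*
$$v\ge J_\epsilon,\qquad a\ge v-\epsilon,\qquad J_\epsilon\le b/(2\epsilon),\qquad|\Delta a|\le L\Delta e.$$

*Proof:* Monotonicity follows from the positive semidefiniteness of $\Delta G$. By duality, $W$ is the minimum of $\frac1m\sum_i\ell(Y_if(X_i))+\frac\epsilon2\|f\|^2$, attained at $\hat f$, where
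$$\ell(u)=\max_{0\le\alpha\le1}\{\alpha(1-u)-\epsilon\alpha^2/2\}.$$
This loss is nonnegative, convex and 1-Lipschitz, and $(1-u)_+-\epsilon/2\le\ell(u)\le(1-u)_+$. Hence $0\le W\le1$ and $v\ge J_\epsilon$.

By strong convexity, replacing one example moves $\hat f$ by at most $2/(\epsilon m)\le\epsilon/2$. Exchanging the test example with a training example, as in [4], gives $\mathbb E\,\ell(Y\hat f(X))\le\mathbb EW+\epsilon/2$. Since $1-Y\bar f\le(1-Y\hat f)_+$, we get $a\ge v-\epsilon$. The third inequality follows from $1-\mathbb E(1-Yf)_+\le\mathbb E[Yf]\le\sqrt b\,\|f\|$.

The dual objective is $(\epsilon/m)$-strongly concave. From $\tau$ to $\tau'$, its gradient changes by at most $(\epsilon m^2)^{-1}\sum_{i,j}|\Delta G(X_i,X_j)|$ in Euclidean norm. By (1), $\mathbb E\|\Delta\alpha\|_2\le m\epsilon^{-2}\Delta e$. Therefore
$$\mathbb E|\Delta\hat f(X)|\le(\epsilon m)^{-1}\big(m^{3/2}\epsilon^{-2}+m\big)\Delta e\le L\Delta e.\qquad\square$$

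## 3. Monotonicity in Hilbert spaces

Convex combinations of gains are gains. So is the product of a mean and a gain, computed on disjoint blocks of examples.

For $F:[-1,1]^2\to[0,1]$, define the Bernstein polynomial $F_N(s_1,s_2)=\mathbb EF(\bar\sigma_1,\bar\sigma_2)$, where $\bar\sigma_i$ averages $N$ signs of mean $s_i$ and all signs are independent. If $s_1,s_2$ are means, each sign can be drawn from its own block of examples, as in a Bernoulli factory [9]. So $F_N(s_1,s_2)$ is the mean of a $[0,1]$-valued statistic, whose size is $N$ times the sum of the two sizes. Moreover, for an absolute constant $C$,
$$\|F_N-F\|_{C^1}\le C\|F\|_{C^2}N^{-1/2}.\tag{2}$$
Indeed, $\partial_1F_N=\frac N2\mathbb E\big[F(U+\frac1N,\bar\sigma_2)-F(U-\frac1N,\bar\sigma_2)\big]$, where $NU$ is a sum of $N-1$ signs. This averages $\partial_1F$ over points at mean distance $O(N^{-1/2})$ from $(s_1,s_2)$. The same applies to $\partial_2F_N$ and to $F_N$.

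Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\varphi_\epsilon(u)=\int_0^u\chi(s/\epsilon)\,ds$, so that $(u-\epsilon)_+\le\varphi_\epsilon(u)\le u_+$.

**Lemma 3.1.** *There is an increasing gain $A_\epsilon\ge\max(0,J_\epsilon-6\epsilon)$ of size at most $\epsilon^{-C}$, where $C$ is absolute.*

*Proof:* Let $M$ be the least odd integer above $4\epsilon^{-5}$, and let $\eta=\epsilon/(3LM)$. The function
$$F(x,y)=x^{-1}\varphi_\epsilon(y-2\epsilon)\,\chi\big((x-y+2\epsilon)/\epsilon\big),$$
set to zero at $x=0$, vanishes unless $x>\max(\epsilon,y-2\epsilon)$. It is therefore smooth, with values in $[0,1]$. As $a\ge v-\epsilon$, we have $aF(a,v)=\varphi_\epsilon(v-2\epsilon)$, which is increasing.

By (2), choose $N$ so that $x(F_N-F)$ and its first partial derivatives are bounded by $\eta$. Consider the gain $c=aF_N(a,v)$ and the increasing mean $\Psi=(1+e+v)/3\ge1/3$. Lemma 2.1 gives
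$$c\ge(v-3\epsilon)_+-\eta,\qquad\Delta c\ge-\eta(|\Delta a|+\Delta v)\ge-3L\eta\,\Delta\Psi.$$

Let $g$ be the expected majority of $M$ independent signs of mean $b$. It is a mean, with $0\le g\le Mb$ and $0\le\Delta g\le M\Delta b$. Set
$$A_\epsilon=(1-\epsilon)\,gc+\epsilon\,\Psi b.$$
We have $gc\ge-\eta Mb\ge-\epsilon\Psi b$, and
$$\Delta(gc)=g(\tau)\Delta c+c(\tau')\Delta g\ge-\epsilon\,b(\tau)\Delta\Psi-\tfrac\epsilon3\Delta b\ge-\epsilon\,\Delta(\Psi b).$$
So $A_\epsilon$ is nonnegative and increasing.

If $b\ge\epsilon^2$, Hoeffding's inequality gives $g\ge1-\epsilon$, whence $A_\epsilon\ge c-2\epsilon\ge J_\epsilon-6\epsilon$. If $b<\epsilon^2$, then $J_\epsilon\le\epsilon$ and the bound is trivial. Finally, $m$, $M$, $1/\eta$, $\|F\|_{C^2}$ and $N$ are bounded by absolute powers of $1/\epsilon$. $\square$

**Theorem 3.2.** *On the unit ball of any real Hilbert space, there is a rule satisfying* (H1)–(H3) *and such that, for every $n$, design and problem,*
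$$2Err\,\phi^{n,\tau}\le\inf_{f\in\mathcal K_\tau}\Big\{\mathbb E(1-Yf(X))_++n^{-c_0}\|f\|^2\Big\}+9n^{-c_0},$$
*where $c_0>0$ is an absolute constant.*

*Proof:* Let $\epsilon_j=2^{-2^j}$ and $B_0=0$. We construct increasing gains $B_j\ge0$ with
$$B_j\ge(1-\epsilon_j)\max(B_{j-1},A_{\epsilon_j}-\epsilon_j).\tag{3}$$
Write $\epsilon=\epsilon_j$. The function $F(x,y)=\varphi_\epsilon(y-x)/(y-x)$, set to zero on the diagonal, is smooth and $[0,1]$-valued. Choose $N$ so that $F_N-F$ and the first partial derivatives of $r=(y-x)(F_N-F)$ are bounded by $\epsilon/2$. Put
$$\Theta(x,y)=(1-\epsilon)\big[(1-F_N)x+F_Ny\big]+\tfrac\epsilon2(x+y).$$
The bracket equals $x+\varphi_\epsilon(y-x)+r$. On $[0,1]^2$ we have $|r|\le\frac\epsilon2(x+y)$, so $\Theta\ge(1-\epsilon)\max(x,y-\epsilon)$ there. Both partial derivatives of $\Theta$ are nonnegative. Now $B_j=\Theta(B_{j-1},A_{\epsilon_j})$ is a gain, because the mixing weight $F_N$ can be drawn from a separate block. It is increasing and satisfies (3).

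Step $j$ multiplies the size (taken to be at least one) by at most an absolute power of $1/\epsilon_j$, and $\prod_{i\le j}\epsilon_i\ge\epsilon_j^2$. So $B_j$ has size at most $n_j=\epsilon_j^{-C}$ for an absolute integer $C$. Put $n_0=0$.

Following an idea of [3], we add noise that diminishes with $j$. For $n_j\le n<n_{j+1}$, use the rule with gain $B_j\prod_{i>j}(1-\epsilon_i)$. It satisfies (H2), and (3) gives (H3). Since $\sum_{i\ge j}\epsilon_i\le2\epsilon_j$, its gain is at least $J_{\epsilon_j}-9\epsilon_j$. As $\epsilon_j\le n^{-1/(2C)}$, the inequality follows.

The space $\mathcal K_\tau$ contains the polynomials in $\mathbf X$, which are dense in $L^1$ because $\mathbf X$ is bounded. The hinge risk of the Bayes classifier is $2Err_\tau^*$. This proves (H1). $\square$

*Remark 1.* Take nested designs $\tau_d$ whose union has dense span. By the martingale argument of [20], $Err^*_{\tau_d}$ tends to the Bayes error of $(X,Y)$. By (H1) and (H2), so does $Err\,\phi^{n,\tau_d}$ when $n,d\to\infty$ at any relative speed.

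## 4. From monotone rules to polynomials

Let $E$ now be any real Banach space. Instead of (H1), we use only the following consequence of it:

- **(H4)** For every nonzero $t\in E^*$, there are $n$ and a problem such that $\mathbb EY=0$, $t(X)$ has a density, and $Err\,\phi^{n,\{t\}}\ne1/2$.

Measures are finite signed Borel measures. A *$(k,C)$-polynomial on $B$* is a function of the measures $\xi$ on $B$ of the form
$$\Pi(\xi)=\sum_{j=0}^k\int p_j\,d\xi^{\otimes j},$$
with symmetric Borel kernels $|p_j|\le C$. For a subspace $Z\subset E^*$ and a finite $S\subset Z$, put
$$B_S=\{(x(t))_{t\in S}:\ x\in Z^*,\ \|x\|\le16\}.$$

**Lemma 4.1.** *Assume* (H2) *and* (H4). *Let $Z_0\subset E^*$ be a closed, separable, infinite-dimensional subspace. There are constants $k,C$ and a closed subspace $Z\subset Z_0$ of finite codimension with the following property. For every finite $S'\subset\{t\in Z:\|t\|\le2\}$, there are nonnegative $(k,C)$-polynomials $\Pi_S$ on $B_S$, for $\emptyset\ne S\subset S'$, and functions $\psi_t\in C^2(\mathbb R)$, for $t\in S'$, such that:*

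*(a) $\Pi_S(\xi|_S)\le\Pi_{S'}(\xi)$ for every measure $\xi$ on $B_{S'}$, where $\xi|_S$ is its marginal;*

*(b) $\psi_t(0)=0$, $|\psi_t'(0)|\ge1$ and $|\psi_t''|\le1/8$;*

*(c) for every measure $\xi$ on $B_S$,*
$$\max_{t\in S}\Big|\int\psi_t(x(t))\,\xi(dx)\Big|\le C\int_{-1}^1\Pi_S(\lambda\xi)\,d\lambda.$$

*Proof:* **Step 1: the leading term of the gain.** For a linearly independent tuple $\mathbf t\in Z_0^m$, the set $\Omega_{\mathbf t}=\{\mathbf t(x):\|x\|<1\}\subset\mathbb R^m$ is open and convex. A compact $K\subset\Omega_{\mathbf t}$ lies in the interior of a polytope with vertices in $\Omega_{\mathbf t}$. Hence $K\subset\Omega_{\mathbf t'}$ for all $\mathbf t'$ near $\mathbf t$. Also, by a piecewise affine lifting, every law on $K\times\{-1,1\}$ is that of $(\mathbf t(X),Y)$ for some problem.

If this law has density $(\mu(u)+y\nu(u))/2$, expanding the product measure writes the gain as
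$$\sum_{j=1}^{n+1}Q^{n,j}_{\mathbf t}(\mu,\nu).$$
Here $Q^{n,j}_{\mathbf t}$ integrates a kernel bounded by $2^{n+1}$ against $\nu^{\otimes j}\otimes\mu^{\otimes(n+1-j)}$. The term $j=0$ vanishes. These expressions are defined and continuous on all of $L^1\times L^1$.

Call $(\mu,\nu)$ *admissible* if $\mu$ is a probability density, $\int\nu=0$, and both have compact support in $\Omega_{\mathbf t}$. We do not require $|\nu|\le\mu$. Let $\mathcal N^n_{j,m}$ be the set of independent $m$-tuples for which $Q^{n,j}_{\mathbf t}$ is nonzero on some admissible pair.

By (H4) and $L^1$-continuity, the sets $\mathcal N^n_{j,1}$ cover $Z_0\setminus\{0\}$. By Baire's theorem, one of them is nonmeager; fix its $n$. Let $k$ be the least integer such that $\mathcal N^n_{k,m}$ is nonmeager for some $m$. Fix such an $m$, and write $Q_{\mathbf t}=Q^{n,k}_{\mathbf t}$.

Call a tuple of any length *generic* if it is independent and none of its subtuples, itself included, lies in a set $\mathcal N^n_{j,m'}$ with $j<k$. Generic tuples are comeager in every power of $Z_0$. If $\mathbf t$ is a subtuple of a generic $\mathbf t'$, then
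$$0\le Q_{\mathbf t}(\mu|_{\mathbf t},\nu|_{\mathbf t})\le Q_{\mathbf t'}(\mu,\nu)\tag{4}$$
for all pairs admissible for $\mathbf t'$. To see this for $\nu\neq0$, apply (H2) to the pair $\big((1-s)\mu+s|\nu|/\|\nu\|_1,\ \theta\nu\big)$, with $\theta>0$ small. The empty design has gain zero because $\mathbb EY=0$. Divide by $\theta^k$, let $\theta\to0$, and then let $s\to0$.

**Step 2: uniform nondegeneracy.** Let $\mathbf t\in\mathcal N^n_{k,m}$, with $Q_{\mathbf t}(\mu,\nu)\ne0$. The derivative $DQ_{\mathbf t}(\mu,\nu)$ in the second argument is integration against a bounded function. By Euler's identity, it does not annihilate $\nu$. As $\int\nu=0$, this function is not a.e. constant on $\Omega_{\mathbf t}$. Thus
$$\big|DQ_{\mathbf t}(\mu,\nu)[\partial_l\omega]\big|\ge c_1\tag{5}$$
for some index $l$, some $\omega\in C_c^\infty(\Omega_{\mathbf t})$ and some rational $c_1>0$. The supports of $\mu,\nu,\omega$ lie in a polytope $K\subset\Omega_{\mathbf t}$ with rational vertices.

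By separability and continuity, countably many choices of $(K,\mu,\nu,\omega,l,c_1)$ suffice for all $\mathbf t$. Fix one choice that works for a nonmeager set $\mathcal N$ of tuples. There is a nonempty open $O\subset Z_0^m$ such that $\mathcal N$ is nonmeager in every nonempty open subset of $O$. Pick $\mathbf t^0\in\mathcal N\cap O$.

**Step 3: a generic design.** Choose a finite subset $A$ of the open unit ball of $E$ with $K\subset\mathbf t^0(\mathrm{conv}A)$. Let $Z$ be the annihilator of $A$ in $Z_0$. Since $K$ has nonempty interior, $Z\cap\mathrm{Span}\,\mathbf t^0=\{0\}$. So elements of $Z^*$ extend by zero on $\mathrm{Span}\,\mathbf t^0$, with their norm multiplied by at most a constant.

Given $S'$, enclose $B_{S'}$ in a polytope with vertices in $2B_{S'}$. On a finite-dimensional subspace of $E^*$, every functional is represented by an element of $E$ of at most twice its norm. We thus obtain a finite $A'\subset E$, annihilated by $\mathbf t^0$, such that the measurements of $\mathrm{conv}A'$ by $S'$ cover $B_{S'}$. The norms in $A'$ are bounded independently of $S'$.

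Let $\mathbf 1_l$ be the $l$-th basis vector of $\mathbb R^m$. To each $t\in S'$, associate the block $\mathbf t^0+\rho t\mathbf 1_l\in Z_0^m$. Take $\rho>0$ small, independently of $S'$, so that these blocks lie in $O$ and $A+\rho A'$ lies in the open unit ball. The measurements of $\mathrm{conv}A+\rho\,\mathrm{conv}A'$ by all the blocks cover
$$K'=\big\{(u+\rho^2x(t)\mathbf 1_l)_{t\in S'}:\ u\in K,\ x\in B_{S'}\big\}.$$

The annihilator of $A\cup A'$ in $Z_0$ is infinite-dimensional. Adding small elements of it makes the $m|S'|$ functionals independent, without changing these measurements or leaving $O$. A compact neighbourhood of $K'$ then lies in $\Omega_{\mathbf t'}$ for all $\mathbf t'$ near the resulting tuple.

By the Kuratowski–Ulam theorem [10], a comeager subset of a product of Polish spaces has comeager many comeager sections. By induction, it meets every product of nonmeager sets. We can therefore choose such a $\mathbf t'$ that is generic and has all its blocks in $\mathcal N$. Let $\mathbf t_S$ consist of its blocks indexed by $S$.

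**Step 4: the polynomials.** Let $U_t$, $t\in S'$, be independent and uniform on $[-\eta,\eta]^m$. For a function $f$ and a measure $\xi$ on $B_S$, let $f\star\xi$ be the image of $f(u)\,du\otimes\xi\otimes\mathrm{law}(U)$ under
$$(u,x,U)\mapsto(u+\rho^2x(t)\mathbf 1_l+U_t)_{t\in S}.$$
This image has a density, and the construction commutes with taking marginals. Define
$$\Pi_S(\xi)=\frac2{c_1\rho^2}\,Q_{\mathbf t_S}\Big(\mu\star\delta_0,\ \nu\star\delta_0+\omega\star\big(\xi-\xi(B_S)\delta_0\big)\Big).$$
For small $\eta$, the arguments are admissible. The kernels of $\Pi_S$ are bounded independently of $S'$ and $\eta$. By (4), the polynomials are nonnegative and increase with $S$, which gives (a).

The linear part of $\Pi_{\{t\}}$ is $\xi\mapsto\int\psi_t\,d\xi$, where
$$\psi_t(s)=\frac2{c_1\rho^2}\,DQ_{\mathbf t_{\{t\}}}(\mu\star\delta_0,\nu\star\delta_0)\big[\omega\star(\delta_s-\delta_0)\big].$$
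By (5), $|\psi_t'(0)|\ge1$ for small $\eta$. Also $|\psi_t''|\le C'\rho^2$, with $C'$ depending only on the choices made in Steps 1 and 2. Taking $\rho$ small enough from the outset gives (b).

Finally, every nonnegative real polynomial $\pi$ of degree at most $k$ satisfies $|\pi'(0)|\le C_k\int_{-1}^1\pi$, by equivalence of norms. Apply this to $\pi(\lambda)=\Pi_{\{t\}}(\lambda\xi|_{\{t\}})\le\Pi_S(\lambda\xi)$ to obtain (c). $\square$

## 5. Characterization

Let $\varepsilon_i$ be independent fair signs and let $g=(g_i)$ be a standard Gaussian vector. We write $|\cdot|$ for Euclidean norms. We use five classical results.

- **Contraction** [12, Theorem 4.12]. If $T\subset\mathbb R^N$ is bounded and the $f_i$ are 1-Lipschitz with $f_i(0)=0$, then $\mathbb E\sup_{s\in T}|\sum\varepsilon_if_i(s_i)|\le2\,\mathbb E\sup_{s\in T}|\sum\varepsilon_is_i|$.
- **Dvoretzky** [7]. An infinite-dimensional Banach space contains a 2-isomorphic copy of every finite-dimensional Euclidean space.
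- **Pietsch** [7]. For $u:\ell_2^D\to F$, let $\pi_2(u)^2=\sup\sum_i\|uce_i\|^2$ over all $I$ and all contractions $c:\ell_2^I\to\ell_2^D$. Then $u=Rw_0$, where $R:\ell_2^D\to F$ is a contraction and $\|w_0\|_{HS}\le\pi_2(u)$.
- **Maurey–Pisier** [13]. An infinite-dimensional Banach space either contains 2-isomorphic copies of all $\ell_{3/2}^N$, or has type $3/2$. In the second case, the duals of its subspaces have cotype 3 with a common constant $C_3$:
$$\Big(\sum\|x_i\|^3\Big)^{1/3}\le C_3\,\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|.\tag{6}$$
- **Kwapień** [11]. A Banach space is isomorphic to a Hilbert space if and only if $\mathbb E\|\sum g_ix_i\|$ and $(\sum\|x_i\|^2)^{1/2}$ are uniformly comparable over finite families.

In the next three lemmas, $Z$ and $k$ are those of Lemma 4.1, and $C$ denotes constants depending only on the constants of that lemma.

**Lemma 5.1.** *Every finite family in $Z^*$ satisfies $\mathbb E\|\sum g_ix_i\|\le C(\sum\|x_i\|^2)^{1/2}$.*

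*Proof:* Conditioning on the $|g_i|$, it suffices to bound $\mathbb E\|\sum\varepsilon_ia_ix_i\|$ for unit vectors $x_i$ and weights $a_i>0$ with $\sum a_i^2=1$. Let $S=S'$ be a finite subset of the unit ball of $Z$, and put
$$M=\mathbb E\max_{t\in S}\Big|\sum\varepsilon_ia_ix_i(t)\Big|,\qquad\xi=\sum\varepsilon_ia_i\delta_{x_i|_S}.$$
For $j\le k$, the total variation of $\mathbb E\,\xi^{\otimes j}$ is $\mathbb E(\sum\varepsilon_ia_i)^j\le C$. So (c) gives
$$\mathbb E\max_{t\in S}\Big|\sum\varepsilon_ia_i\psi_t(x_i(t))\Big|\le C.$$
For $|s|\le1$, Taylor's formula reads $\psi_t(s)=\psi_t'(0)s+\int_{-1}^1\psi_t''(u)f_u(s)\,du$, where $f_u(s)=(s-u)_+$ for $u\ge0$ and $f_u(s)=(u-s)_+$ for $u<0$. For each $u$, apply contraction to the functions $a_if_u(\cdot/a_i)$. With (b), this gives $M\le C+\frac18\cdot2\cdot2M$. Hence $M\le2C$, uniformly in $S$. $\square$

The reverse inequality needs more. We show that monotonicity forces an average of the $\Pi_S$ to be smooth along any given ellipsoid, with constants independent of the dimension. To do so, we hide derivatives from $k$ observations by means of a random linear key, in the spirit of secret sharing [18].

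**Lemma 5.2.** *Let $V\subset Z$ be finite-dimensional and $F=V^*$. Let $R:\ell_2^D\to F$ be a contraction. Let $w:\ell_2^I\to\ell_2^D$ have columns $w_i$ and satisfy $\mathbb E\|Rwg\|\le1$, and put $h=\|w\|_{HS}$. There are symmetric $j$-linear forms $q_j$ on $\ell_2^D$, $0\le j\le k$, such that for $|v_l|\le1$,*
$$|q_j(v_1,\dots,v_j)|\le C,\qquad\Big|\sum_iq_j(w_i,w_i,v_3,\dots,v_j)\Big|\le Ch\quad(\text{if }j\ge2),\tag{7}$$
*and for every $v$,*
$$\|Rv\|\le C\int_{-1}^1\sum_{j=0}^k\lambda^jq_j(v,\dots,v)\,d\lambda.\tag{8}$$

*Proof:* **Step 1: derivative measures.** Let $p$ be the probability density on $\mathbb R^I$ proportional to
$$\min\big\{1,(3-\|Rws\|)_+\big\}\,e^{-|s|^2/2}.$$
The cutoff has Gaussian mean at least $1/2$, by Markov's inequality. It is 2-Lipschitz, since $\|Rw\|\le\sqrt{\pi/2}\,\mathbb E\|Rwg\|$. Therefore
$$\int|w\nabla p(s)|\,ds\le2\big(2\|w\|+\mathbb E|wg|\big)\le6h.\tag{9}$$
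Let $\beta$ be a smooth probability density supported in the unit ball of $\ell_2^D$. Let $\gamma$ and $\zeta_v$ be the images of $p\otimes\beta$ and $p\otimes\partial_v\beta$ under $(s,y)\mapsto R(ws+y)$. They are supported in the ball of radius 4 of $F$, and $\zeta_v$ is the distributional derivative of $\gamma$ along $Rv$. In particular, $\zeta_v$ is linear in $v$, and $\zeta_{w_i}$ is also the image of $\partial_ip\otimes\beta$.

**Step 2: the key.** Let $\alpha$ be the uniform density on the unit ball of $\mathbb R^{2k}$. For $r$ in this ball and $|v|\le1$, put
$$f_v^r(a,y)=\alpha(a)\,(\partial_v\beta)\big(y+\langle a,r\rangle v\big).$$
We claim that there is a finitely supported law for $r$ such that
$$\big\|\mathbb E_r\,f^r_{v_1}\otimes\dots\otimes f^r_{v_j}\big\|_{L^1}\le C\qquad(j\le k,\ |v_l|\le1).\tag{10}$$

First let $r$ have a smooth density $\kappa$ supported in the ball and depending only on $k$. Almost surely, $a_1,\dots,a_j$ are linearly independent. Let $a_1^*,\dots,a_j^*$ be the dual basis in their span. With derivatives on the right taken in $r$,
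$$\prod_l(\partial_{v_l}\beta)\big(y_l+\langle a_l,r\rangle v_l\big)=\partial_{a_1^*}\cdots\partial_{a_j^*}\prod_l\beta\big(y_l+\langle a_l,r\rangle v_l\big).$$
Integrate by parts against $\kappa$, take absolute values, and integrate in the $y_l$. The norm in (10) is then at most
$$C\,\mathbb E\prod_l|a_l^*|\le C\,\mathbb E|a_1^*|^j.$$
Now $1/|a_1^*|$ is the distance from $a_1$ to the span of the other vectors. This span has codimension $2k-j+1>j$, so the expectation is finite. It depends only on $j$ and $k$.

The map $(r,v)\mapsto f_v^r\in L^1$ is uniformly continuous. A sufficiently fine discretization of the law of $r$ thus increases the bound by at most 1, uniformly in the $v_l$. This proves (10).

**Step 3: the measurements.** Choose a finite subset $S$ of the unit ball of $V$ with $\|x\|\le2\max_{t\in S}|x(t)|$ on $F$. Choose also finitely many unit functionals in $Z^*$ that norm $V$ up to a factor 2. Dvoretzky's theorem in their common kernel gives a linear map $\iota$ from the Euclidean space of $D\times2k$ matrices into $Z$, with
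$$|z|/2\le\|\iota z\|\le|z|,\qquad\|t\|\le2\|t+\iota z\|\quad(t\in V).$$
A pair $(x,z)$, with $x\in F$, defines the functional $t+\iota z'\mapsto x(t)+\langle z,z'\rangle$. It extends to $Z$ with norm at most $2\|x\|+6|z|$.

Put
$$t_r=t+\iota(R^*t\otimes r),\qquad S_r=\{t_r:t\in S\},\qquad S'=\bigcup_rS_r.$$
Then $S'$ is finite and $\|t_r\|\le2$. The value of $(x,z)$ at $t_r$ is $(x+R(zr))(t)$. Apply Lemma 4.1 to $S'$. For a measure $\xi$ on the ball of radius 4 of $F$, let $\xi_{[r]}$ be its image under $x\mapsto(x,0)|_{S_r}$, and define
$$\bar\Pi(\xi)=\mathbb E_r\,\Pi_{S_r}(\xi_{[r]}).$$
Let $\bar\Pi_j$ be the symmetric $j$-linear form of its part of degree $j$.

**Step 4: smoothness.** Let $\mathcal D$ consist of the Dirac masses $\delta_x$ with $\|x\|\le4$ and the measures $\zeta_v$ with $|v|\le1$. For each $r$, we lift $\xi\in\mathcal D$ to a measure $\xi^r$ on pairs $(x,z)$. The lift of $\delta_x$ is $\delta_{(x,0)}$. The lift of $\zeta_v$ is the image of $p(s)f_v^r(a,y)$ under
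$$(s,a,y)\mapsto\big(R(ws+y),\ v\otimes a\big).$$
On the support, $\|x\|\le5$ and $|z|\le1$. So the lifts can be viewed as measures on $B_{S'}$. The change of variable $y\mapsto y+\langle a,r\rangle v$ shows that $\xi^r|_{S_r}=\xi_{[r]}$.

The displayed map does not depend on $r$. Hence, by (10), the average over $r$ of any tensor product of at most $k$ lifts has total variation at most $C$. By (a), for $\xi_1,\dots,\xi_k\in\mathcal D$ and $|\lambda_l|\le1$,
$$0\le\bar\Pi\Big(\sum_l\lambda_l\xi_l\Big)\le\mathbb E_r\,\Pi_{S'}\Big(\sum_l\lambda_l\xi_l^r\Big)\le C.$$
A polynomial of degree at most $k$ that is bounded on $[-1,1]^k$ has bounded coefficients. Consequently,
$$|\bar\Pi_j(\xi_1,\dots,\xi_j)|\le C\qquad(\xi_l\in\mathcal D).\tag{11}$$

**Step 5: conclusion.** Set $q_j(v_1,\dots,v_j)=\bar\Pi_j(\zeta_{v_1},\dots,\zeta_{v_j})$. The first bound in (7) is (11). Using the second description of $\zeta_{w_i}$ in the first argument, we get
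$$\sum_iq_j(w_i,w_i,v_3,\dots,v_j)=\iint\bar\Pi_j\big(\delta_{R(ws+y)},\zeta_{w\nabla p(s)},\zeta_{v_3},\dots,\zeta_{v_j}\big)\beta(y)\,dy\,ds.$$
The second bound in (7) follows from (9) and (11). Finally,
$$\int\psi_{t_r}(x(t))\,\zeta_v(dx)=-(Rv)(t)\int\psi_{t_r}'(x(t))\,\gamma(dx).$$
By (b), $\psi'_{t_r}$ has constant sign and modulus at least $1/2$ on $[-4,4]$. Applying (c) to $S_r$ and averaging over $r$ gives (8). $\square$

The next argument is modelled on Deville's theorem [5] that a space of cotype $q<4$ with a $C^4$ bump function is isomorphic to a Hilbert space.

**Lemma 5.3.** *Let $V\subset Z$ be finite-dimensional, and suppose that $F=V^*$ satisfies* (6). *Then every finite family in $F$ satisfies*
$$\Big(\sum\|x_i\|^2\Big)^{1/2}\le C'\,\mathbb E\Big\|\sum g_ix_i\Big\|,$$
*where $C'$ depends only on $C_3$ and on the constants of Lemma 4.1.*

*Proof:* Normalize so that $\mathbb E\|\sum g_ix_i\|=1$, and let $ue_i=x_i$. Write $u=Rw_0$ by Pietsch's theorem. Choose a contraction $c$ with $\sum\|uce_i\|^2\ge\pi_2(u)^2/4$, and put $w=w_0c$. A standard Gaussian vector is distributed as $cg$ plus an independent centred Gaussian vector, so Jensen's inequality gives $\mathbb E\|Rwg\|\le1$. With $h=\|w\|_{HS}$,
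$$\pi_2(u)^2/4\le\sum\|Rw_i\|^2\le h^2\le\pi_2(u)^2.$$
Since $(\sum\|x_i\|^2)^{1/2}\le\pi_2(u)\le2h$, it remains to bound $h$.

Let $\theta$ equal $\pm w_i/|w_i|$, with a fair sign and with $i$ drawn with probability $|w_i|^2/h^2$. Then $\mathbb E\|R\theta\|\ge\mathbb E\|R\theta\|^2\ge1/4$. Take independent copies and put
$$v=N^{-1/4}(\theta_1+\dots+\theta_N).$$
By (6) and Hölder's inequality, $\mathbb E\|Rv\|\ge N^{1/12}/(4C_3)$.

Now apply Lemma 5.2 and expand
$$\mathbb E\,q_j(v,\dots,v)=N^{-j/4}\sum_{l_1,\dots,l_j}\mathbb E\,q_j(\theta_{l_1},\dots,\theta_{l_j}).$$
There are three kinds of terms.

- If some index occurs an odd number of times, the term vanishes.
- If some index occurs exactly twice, conditioning on the other variables and using (7) bounds the term by $C/h$.
- Otherwise, every index present occurs at least four times. There are at most $CN^{j/4}$ such terms, each bounded by $C$.

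Thus (8) yields
$$N^{1/12}\le4CC_3\,(1+N^k/h).$$
Choosing $N$ with $N^{1/12}\ge8CC_3$ gives $h\le N^k$. $\square$

**Theorem 5.4.** *For rules on the unit ball of a real Banach space $E$, with all finite designs in $E^*$ allowed, the following are equivalent:*

*(i) $E$ is isomorphic to a Hilbert space;*

*(ii) some rule satisfies* (H1), (H2) *and* (H3);

*(iii) some rule satisfies* (H1) *and* (H2);

*(iv) some rule satisfies* (H2) *and* (H4).

*Proof:* Under (i), the unit ball of $E$ lies in the unit ball of an equivalent Hilbert norm, so Theorem 3.2 gives (ii). Clearly (ii) implies (iii). To see that (H1) implies (H4), take $t(X)$ uniform on a small symmetric interval and $Y=\mathrm{sign}\,t(X)$.

Assume (iv), and suppose that (i) fails. Then $E^*$ is not isomorphic to a Hilbert space. By Kwapień's theorem, countably many finite families witness this. Their closed span $Z_0$ is separable and is not isomorphic to a Hilbert space. Let $Z\subset Z_0$ be given by Lemma 4.1.

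The spaces $\ell_3^N$ satisfy (6) uniformly in $N$. Their canonical bases have $(\sum\|e_i\|^2)^{1/2}=N^{1/2}$, while $\mathbb E\|\sum g_ie_i\|=O(N^{1/3})$. By Lemma 5.3, $Z$ cannot contain 2-isomorphic copies of all $\ell_{3/2}^N$.

By the Maurey–Pisier theorem, (6) therefore holds in $V^*$ for all finite-dimensional $V\subset Z$, with one constant. Given a finite family $x_i\in Z^*$, choose $V$ with $\|x_i|_V\|\ge\|x_i\|/2$ for all $i$. Lemma 5.3 gives
$$\Big(\sum\|x_i\|^2\Big)^{1/2}\le2C'\,\mathbb E\Big\|\sum g_ix_i\Big\|.$$
Together with Lemma 5.1 and Kwapień's theorem, this shows that $Z^*$, and hence $Z$, is isomorphic to a Hilbert space. So is $Z_0$, in which $Z$ has finite codimension. This is a contradiction. $\square$

*Remark 2.* The rule of Section 3 is randomized, whereas Pestov [15] obtains monotonicity in $n$ deterministically. For monotonicity in the measurements, randomization cannot be removed in infinite dimension:

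**Proposition 5.5.** *If $E$ is infinite-dimensional, no deterministic rule satisfies* (H1) *and* (H2).

*Proof:* By Theorem 5.4, and after passing to a smaller ball, we may assume that $E$ is a Hilbert space.

For $\|t\|>2$ and $0\le\theta\le1$, let $Y$ be a fair sign and let $t(X)$ have conditional density $1+\theta Y\,\mathrm{sign}(u-1/2)$ on $[0,1]$. The gain of $\phi^{n,\{t\}}$ is a polynomial in $\theta$. By (H1), it is nonzero for some $n$. By Baire's theorem, a single $n$ works on a set $T$ that is dense in a ball $B(t_0,2\rho)\subset\{\|t\|>2\}$.

By the quantile coupling, the law above is a mixture of laws
$$\tfrac12\big(\delta_{(u,1)}+\delta_{(u',-1)}\big),\qquad u,u'\in[0,1],\quad|u-u'|\le\theta.\tag{12}$$
Fix $t\in T$ and $\theta>0$. The gain is nonzero at some parameter below $\theta$. So its symmetric $(n+1)$-linear form is nonzero on some laws $\pi_0,\dots,\pi_n$ of the form (12). The gain of $\sum\lambda_a\pi_a$ is then a nonzero homogeneous polynomial of degree $n+1$ in $\lambda$. It cannot vanish at all the points of the simplex with coordinates in $\mathbb Z/(n+1)$.

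We obtain values $u^t_{a,y}\in[0,1]$, for $0\le a\le n$ and $y=\pm1$, with $|u^t_{a,1}-u^t_{a,-1}|\le\theta$, such that the uniform law on the pairs $(u^t_{a,y},y)$ has nonzero gain. This gain is nonnegative, by comparison with the empty design. As the rule is deterministic, it is a multiple of $c=(2n+2)^{-n-1}$. It is therefore at least $c$.

Take an orthonormal sequence $e_j\perp t_0$ and $t_j\in T$ with $\|t_j-t_0-\rho e_j\|\to0$. Given $M$, let $\theta=\rho/(12\sqrt M)$. By compactness, there are $u_a\in[0,1]$ such that $|u^{t_j}_{a,y}-u_a|\le2\theta$ for all $a,y$ and infinitely many $j$. Retain $M$ of these indices, all sufficiently large.

For every $a$ and every $\sigma\in\{-1,1\}^M$, some $x_{a,\sigma}$ in the unit ball satisfies $t_j(x_{a,\sigma})=u^{t_j}_{a,\sigma_j}$ for the retained $j$. Indeed, start from $u_at_0/\|t_0\|^2$, which has norm at most $1/2$ and leaves residuals at most $3\theta$. These can be corrected in the span of the retained $e_j$ by a vector of norm at most $6\theta\sqrt M/\rho=1/2$.

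Let $X=x_{a,\sigma}$ with $(a,\sigma)$ uniform. In the problem $P_j$ where $Y=\sigma_j$, (H2) gives a gain at least $c$ on the design formed by the $M$ measurements. In the problem $P_0$ where $Y$ is an independent fair sign, the gain is zero. On $n+1$ copies of $(a,\sigma,Y)$, the likelihood ratio of $P_j$ to $P_0$ is
$$\Lambda_j=\prod_{i=0}^n(1+Y_i\sigma_{ij}).$$
Under $P_0$, these ratios are independent, with mean 1 and second moment $2^{n+1}$. Averaging the gains over $j$ gives
$$c\le\mathbb E_0\Big|\frac1M\sum_j\Lambda_j-1\Big|\le\sqrt{2^{n+1}/M},$$
which fails for large $M$. $\square$

*Remark 3.* Both impossibility results use the freedom to choose arbitrary continuous linear measurements. They make no claim about a restricted family such as point evaluations, and give no lower bound on the size of the increase in error. Theorem 3.2 does apply to every restricted family, and in particular to all grids in the setting of [20]. It requires a known bound on $\|X\|$, and its exponent $c_0$ is small and has not been optimized.
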